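# A short convergence proof for the distributed approximate subgradient method via an exact penalty

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pioon, Petrot and Nimana proved that their distributed approximate subgradient method converges to a solution of a composite convex problem with finitely many functional constraints. They assume a compact ambient set, an error bound for the constraints, summable subgradient errors, and step sizes that are square summable but not summable. We give a short, self-contained proof of their theorem. Completing one square in each half of the iteration yields the classical inequality of the subgradient method for an exact penalty function, and convergence follows directly. The proof also allows the error bound to be weakened to exactness of the penalty, and the subgradient errors to be only square summable. We recover their rate estimate as well.

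**Keywords:** approximate subgradient; Polyak step; exact penalty; convergence

**Mathematics Subject Classification:** 65K05, 90C25

## 1. Introduction

Let $f,h,g_1,\dots,g_m:\mathbb R^k\to\mathbb R$ be convex functions, with $f$ differentiable, and let $X_0\subset\mathbb R^k$ be closed and convex. This note concerns the problem

$$
\begin{aligned}
&\text{minimize}\quad \phi(x):=f(x)+h(x),\\
&\text{subject to}\quad x\in X:=\{u\in X_0: g_i(u)\le 0,\ i=1,\dots,m\}.
\end{aligned}\tag{1.1}
$$

We suppose throughout that $X\neq\emptyset$. We write $\phi^*$ for the optimal value, $X^*$ for the solution set, and $g_i^+:=\max\{g_i,0\}$.

When projecting onto $X$ is expensive, one can alternate a step on the objective with steps of Polyak's type [2] on the individual constraints. Nedić [3] analyzed this scheme with randomly sampled constraints. Minibatch, composite and adaptive versions were studied by Nedić and Necoara [4], Necoara and Singh [5], and Chakraborty and Nedić [6]. Pioon, Petrot and Nimana [1] introduced a deterministic version that uses a proximal gradient step and approximate subgradients of the constraints. Their main result [1, Theorem 4.8] states that the iterates converge to a point of $X^*$, provided that $X_0$ is bounded, the step sizes are square summable but not summable, the subgradient errors are summable, and, for some $c>0$,

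$$
\operatorname{dist}^2(u,X)\le \frac cm\sum_{i=1}^m \big(g_i^+(u)\big)^2\qquad\text{for all }u\in X_0. \tag{1.2}
$$

The difficulty is that the iterates may be infeasible, so that $\phi-\phi^*$ has no fixed sign along them. Following [4], the proof in [1] compares the iterates with their projections onto $X$ and establishes a perturbed contraction for the distance to $X$. It balances these estimates with a free parameter, invokes a convergence lemma for real sequences, and then checks separately that a cluster point is feasible and optimal. Contraction estimates for the distance to $X$ also appear in [5, 6] and in the analyses of random projection methods in [7, 8].

Our proof rests on the observation that a Polyak step satisfies the usual estimate for a subgradient step on $g_i^+$ with *every* step size $t\ge0$ at once. We may therefore choose $t$ proportional to the step size used for the objective. A full iteration then obeys the classical subgradient inequality for an exact penalty function, which is nonnegative and vanishes only at solutions. Two short lemmas replace the five in [1]. There is no sequence of projected iterates, no contraction estimate, no auxiliary lemma on sequences, and no separate feasibility argument.

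The individual tools are known. Exact penalization is classical [9, Proposition 2.4.3], and Bertsekas [10] used it to design incremental methods. Here it enters only the analysis. The closest precedent we know for our key inequality (4.2) is that of Wang, Chen, Liu and Gu [8, Theorem 1]. For exact projections under linear regularity, they absorb a linear infeasibility term into a quadratic one and obtain a recursion involving the objective at the projected iterate. Lemma 4.1 is a standard proximal estimate; compare [1, Lemma 4.1] and [6, Lemma 4.3]. The passage from (4.2) to convergence is the usual quasi-Fejér argument for subgradient methods, as in [11]. Unlike [3–8], we do not treat random sampling.

Section 2 collects elementary facts, and Section 3 states the method and the hypotheses. Section 4 proves convergence and the rate estimates. Section 5 gives an example outside the hypotheses of [1], and Section 6 concludes.

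## 2. Preliminaries

A convex function $\psi:\mathbb R^k\to\mathbb R$ is Lipschitz on bounded sets and has a subgradient at every point [12, Theorems 10.4 and 23.4]. For $\epsilon\ge0$, the notation $d\in\partial_\epsilon\psi(v)$ means that

$$
\psi(u)\ge\psi(v)+\langle d,u-v\rangle-\epsilon\qquad\text{for all }u\in\mathbb R^k. \tag{2.1}
$$

We also use the three-point inequality (see, e.g., [13]): if $v$ minimizes $\Psi:=\psi+\|\cdot-x\|^2$ over $X_0$, then

$$
\|v-y\|^2\le\|x-y\|^2-\big(\psi(v)-\psi(y)\big)-\|v-x\|^2\qquad\text{for all }y\in X_0. \tag{2.2}
$$

To verify it, note that for $s\in(0,1)$,

$$
\Psi(v)\le\Psi((1-s)v+sy)\le(1-s)\Psi(v)+s\Psi(y)-s(1-s)\|v-y\|^2 .
$$

Subtract $\Psi(v)$, divide by $s$, and let $s\to0$. The case $\psi=0$ shows that the projection onto $X_0$ satisfies $\|P_{X_0}(x)-y\|\le\|x-y\|$ for $y\in X_0$.

## 3. Algorithm and assumptions

We study the method of [1] without modification.

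> **Algorithm 1** (Distributed approximate subgradient method [1]).
>
> **Initialization:** Choose $x_0\in X_0$, step sizes $\alpha_n>0$, tolerances $\epsilon_{n,i}\ge0$, and a vector $d_0\ne0$.
>
> **Iterative step:** For $n\ge1$, set
> $$v_n=\operatorname*{argmin}_{u\in X_0}\Big\{h(u)+\langle\nabla f(x_{n-1}),u-x_{n-1}\rangle+\frac1{2\alpha_{n-1}}\|u-x_{n-1}\|^2\Big\}.$$
> For $i=1,\dots,m$, pick $d_{n,i}\in\partial_{\epsilon_{n,i}}g_i^+(v_n)\setminus\{0\}$ if $g_i^+(v_n)>0$, and let $d_{n,i}=d_0$ otherwise. Set
> $$z_{n,i}=v_n-\frac{g_i^+(v_n)}{(\max\{\|d_{n,i}\|,1\})^2}\,d_{n,i},\qquad x_n=P_{X_0}\Big(\frac1m\sum_{i=1}^m z_{n,i}\Big).$$

**Remark 3.1.** The point $v_n$ exists and is unique by strong convexity. If $g_i^+(v_n)>0$, then $v_n$ does not minimize $g_i^+$, because $X\ne\emptyset$. Every subgradient of $g_i^+$ at $v_n$ is then nonzero and is an admissible choice of $d_{n,i}$.

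We abbreviate

$$
G(u):=\frac1m\sum_{i=1}^m g_i^+(u),\qquad \epsilon_n:=\max_{1\le i\le m}\epsilon_{n,i}.
$$

**Assumption 3.2.** *The set $X_0$ is bounded.*

In particular, $X$ is compact and $X^*\ne\emptyset$.

**Assumption 3.3.** *The parameters satisfy $\sum_n\alpha_n=\infty$, $\sum_n\alpha_n^2<\infty$ and $\sum_n\epsilon_n^2<\infty$.*

These assumptions provide two constants. Let $K:=\{u:\operatorname{dist}(u,X_0)\le1\}$, which is compact.

- Fix $B>0$ such that $f$ and $h$ are $B$-Lipschitz on $X_0$ and $\|\nabla f\|\le B$ on $X_0$. A common Lipschitz constant of $f$ and $h$ on $K$ will do.
- Fix $D\ge1$ such that $\|d_{n,i}\|\le D$ for all $n$ and $i$. Such a constant exists because either $d_{n,i}=d_0$, or (2.1) with $u=v_n+d_{n,i}/\|d_{n,i}\|$ gives $\|d_{n,i}\|\le\max_K g_i^++\sup_l\epsilon_l$.

The last assumption says that $G$ is an exact penalty.

**Assumption 3.4.** *There is $\lambda>0$ such that $\phi^*\le\phi(u)+\lambda G(u)$ for all $u\in X_0$.*

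**Proposition 3.5.** *The hypotheses of [1, Theorem 4.8], recalled in Section 1, imply Assumptions 3.2–3.4.*

*Proof.* The conditions on $X_0$ and $\alpha_n$ are the same, and summable tolerances are square summable. For $u\in X_0$, the bound (1.2) and the inequality $\sum_i (g_i^+)^2\le (mG)^2$ give

$$
\phi^*\le\phi(P_X(u))\le\phi(u)+2B\operatorname{dist}(u,X)\le\phi(u)+2B\sqrt{cm}\,G(u).\qquad\square
$$

## 4. Convergence results

Assumptions 3.2–3.4 are in force in this section, and all iterates are those of Algorithm 1. We first estimate each half of an iteration, then prove convergence, and finally derive the rates.

### 4.1. Technical lemmas

The first lemma treats the objective step. The convergence proof uses only $w=v_n$. The other case serves to recover the rate estimate of [1].

**Lemma 4.1.** *For $n\ge1$, $y\in X_0$ and $w\in\{v_n,x_{n-1}\}$,*

$$
\|v_n-y\|^2\le\|x_{n-1}-y\|^2-2\alpha_{n-1}\big(\phi(w)-\phi(y)\big)+4B^2\alpha_{n-1}^2 .
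$$

*Proof.* Write $x=x_{n-1}$, $\alpha=\alpha_{n-1}$, $r=\|v_n-x\|$ and $\ell(u)=f(x)+\langle\nabla f(x),u-x\rangle+h(u)$. The convexity of $f$ and the choice of $B$ give

$$
\ell(y)\le\phi(y),\qquad \ell(v_n)\ge f(x)+h(v_n)-Br\ge\phi(w)-2Br .
$$

Since $v_n$ minimizes $2\alpha\ell+\|\cdot-x\|^2$ over $X_0$, inequality (2.2) yields

$$
\|v_n-y\|^2\le\|x-y\|^2-2\alpha\big(\phi(w)-\phi(y)\big)+4B\alpha r-r^2 .
$$

Finally, $4B\alpha r-r^2\le4B^2\alpha^2$. $\square$

The second lemma treats the feasibility step. The number $t$ does not appear in the algorithm, so we are free to choose it.

**Lemma 4.2.** *For $n\ge1$, $y\in X$ and every $t\ge0$,*

$$
\|x_n-y\|^2\le\|v_n-y\|^2-2t\,G(v_n)+(tD+\epsilon_n)^2 .
$$

*Proof.* Fix $i$, and write $\gamma=g_i^+(v_n)$, $\epsilon=\epsilon_{n,i}$ and $\delta=\max\{\|d_{n,i}\|,1\}\in[1,D]$. If $\gamma>0$, then (2.1) and $g_i^+(y)=0$ give $\langle d_{n,i},v_n-y\rangle\ge\gamma-\epsilon$. Expanding the square, we get

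$$
\|z_{n,i}-y\|^2-\|v_n-y\|^2\le-\frac{2\gamma(\gamma-\epsilon)}{\delta^2}+\frac{\gamma^2}{\delta^2}=\frac{2\gamma\epsilon-\gamma^2}{\delta^2}. \tag{4.1}
$$

This also holds if $\gamma=0$, since then $z_{n,i}=v_n$. Adding $2t\gamma$ and using $2ab-a^2\le b^2$, we obtain

$$
\|z_{n,i}-y\|^2-\|v_n-y\|^2+2t\gamma\le 2\,\frac\gamma\delta\Big(t\delta+\frac\epsilon\delta\Big)-\frac{\gamma^2}{\delta^2}\le(tD+\epsilon_n)^2 .
$$

Now average over $i$. The projection property and the convexity of $\|\cdot\|^2$ give $\|x_n-y\|^2\le\frac1m\sum_i\|z_{n,i}-y\|^2$, which completes the proof. $\square$

### 4.2. Convergence of iterates

By Proposition 3.5, the following theorem contains [1, Theorem 4.8].

**Theorem 4.3.** *Under Assumptions 3.2–3.4, the sequences $\{x_n\}$ and $\{v_n\}$ converge to the same point of $X^*$.*

*Proof.* Let $F:=\phi-\phi^*+2\lambda G$. Assumption 3.4 gives $F\ge\lambda G\ge0$ on $X_0$. Hence a zero of $F$ in $X_0$ satisfies $G=0$ and $\phi=\phi^*$, and so belongs to $X^*$.

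Add Lemma 4.1 with $w=v_n$ to Lemma 4.2 with $t=2\lambda\alpha_{n-1}$. For every $y\in X^*$, this gives

$$
\|x_n-y\|^2\le\|x_{n-1}-y\|^2-2\alpha_{n-1}F(v_n)+e_n, \tag{4.2}
$$

where $e_n:=4B^2\alpha_{n-1}^2+(2\lambda D\alpha_{n-1}+\epsilon_n)^2$ is summable.

Summing (4.2) shows that $\sum_n\alpha_{n-1}F(v_n)<\infty$. Since $\sum_n\alpha_n=\infty$, we have $\liminf_n F(v_n)=0$. As $X_0$ is compact and $F$ is continuous, some subsequence $\{v_{n_j}\}$ converges to a zero $\hat x\in X_0$ of $F$. Thus $\hat x\in X^*$.

Take $y=\hat x$. By (4.2) and Lemma 4.2 with $t=0$,

$$
\sup_{n\ge n_j}\|x_n-\hat x\|^2\le\|v_{n_j}-\hat x\|^2+\epsilon_{n_j}^2+\sum_{n>n_j}e_n\longrightarrow0\qquad(j\to\infty).
$$

Therefore $x_n\to\hat x$. Since $\alpha_n\to0$ and $\phi$ is bounded on $X_0$, Lemma 4.1 gives $v_n\to\hat x$ as well. $\square$

### 4.3. Rate analysis

The same inequalities give two estimates. The first controls the absolute objective error and the constraint violation at the same iterate. The second has the form given in [1].

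**Theorem 4.4.** *Let Assumptions 3.2–3.4 hold, let $e_n$ be as in (4.2), and let $M$ bound $g_1^+,\dots,g_m^+$ on $X_0$. Then, for every $N\ge1$,*

$$
\min_{1\le n\le N}\max\big\{|\phi(v_n)-\phi^*|,\ \lambda G(v_n)\big\}\le\frac{\operatorname{dist}^2(x_0,X^*)+\sum_{n=1}^Ne_n}{2\sum_{n=1}^{N}\alpha_{n-1}} \tag{4.3}
$$

*and*

$$
\min_{1\le n\le N}\phi(x_n)-\phi^*\le\frac{\operatorname{dist}^2(v_1,X^*)+\sum_{n=1}^N(4B^2\alpha_n^2+\rho_n)}{2\sum_{n=1}^N\alpha_n}, \tag{4.4}
$$

*where $\rho_n:=\frac1m\sum_{i=1}^m\min\{\epsilon_{n,i}^2,\,2M\epsilon_{n,i}\}$.*

*Proof.* On $X_0$ we have $F\ge\phi-\phi^*$ and $F\ge\lambda G\ge\phi^*-\phi$. Hence (4.3) follows by summing (4.2) with $y=P_{X^*}(x_0)$.

The right side of (4.1) is at most $\min\{\epsilon^2,2M\epsilon\}$. Averaging as before gives $\|x_n-y\|^2\le\|v_n-y\|^2+\rho_n$ for $y\in X^*$. Lemma 4.1 at index $n+1$, with $w=x_n$, then yields

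$$
2\alpha_n\big(\phi(x_n)-\phi^*\big)\le\|v_n-y\|^2-\|v_{n+1}-y\|^2+4B^2\alpha_n^2+\rho_n .
$$

Summing with $y=P_{X^*}(v_1)$ proves (4.4). $\square$

The constants $B$ and $M$ of [1] are admissible here, so (4.4) implies [1, Theorem 4.9]. The bound there has an extra factor greater than $1$ in front of $4B^2$, and has $\frac{2M}m\sum_i\epsilon_{n,i}$ in place of $\rho_n$. Likewise, the next statement contains [1, Corollary 4.11].

**Corollary 4.5.** *Let Assumptions 3.2–3.4 hold with $\alpha_n=(n+1)^{-a}$, where $a\in(1/2,1)$. Then the right sides of (4.3) and (4.4) are $O(1/N^{1-a})$.*

*Proof.* Both numerators are bounded, and both denominators are at least $2N(N+1)^{-a}\ge N^{1-a}$. $\square$

## 5. Example

Numerical experiments with Algorithm 1 are reported in [1, Section 5]. Here we show that Assumptions 3.2–3.4 are strictly weaker than the hypotheses used there. Take

$$
X_0=[-1,1]^3,\qquad f(u)=u_2,\qquad h=0,\qquad g_1(u)=u_1^2,\qquad g_2(u)=-u_2 .
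$$

Then $\phi^*=0$ and $X^*=\{(0,0)\}\times[-1,1]$. At $u=(s,0,0)$, the bound (1.2) reads $s^2\le cs^4/2$, which fails for small $s\ne0$ whatever $c$ is. On the other hand,

$$
\phi(u)+2G(u)=u_1^2+\max\{u_2,0\}\ge0,
$$

so Assumption 3.4 holds with $\lambda=2$. Theorem 4.3 therefore applies, for instance with $\alpha_n=1/(n+1)$ and the nonsummable tolerances $\epsilon_{n,i}=1/n$.

## 6. Conclusions

The convergence theorem of Pioon, Petrot and Nimana follows from the single recursion (4.2), the usual inequality of the subgradient method written for an exact penalty function. Their error bound is needed only to make that penalty exact. For compact $X_0$ and the same step sizes, exactness of the penalty and square-summable tolerances suffice for convergence.
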